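# Projection onto Minkowski Sums: A Deterministic Barrier and a Randomized Speedup for Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many projections onto $k\ge2$ compact convex sets in $\mathbb R^d$, $d\ge 2$, are needed to project onto their Minkowski sum with relative error $\epsilon$. When $\epsilon$ is below a fixed inverse power of $kd$, we prove that every deterministic algorithm needs $\Omega(kd\log(1/\epsilon)/\log^2(kd))$ of them. This matches the cutting plane method up to the squared logarithm. The bound holds for polytopes with polynomially many vertices, even if one call may minimize an arbitrary convex function over a summand. We then show that randomization breaks the barrier. For polytopes with at most $m$ vertices each, $(d+k\sqrt{d+k})\log(k/\epsilon)$ projections suffice, up to a factor polylogarithmic in $k,d,m$ and $\log(1/\epsilon)$. In particular, a sum of $\sqrt d$ such polytopes needs a number of projections nearly linear in $d$. Our bounds count oracle calls, not arithmetic operations.

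## 1. Introduction

Estimators with several penalties often take the form

$$\min_{u} f(u)+\sum_{i=1}^k\sigma_{C_i}(u),\qquad \sigma_{C_i}(u)=\max_{a\in C_i}\langle a,u\rangle. \tag{1}$$

The total penalty is the support function of the Minkowski sum $C=C_1+\dots+C_k$. When $f(u)=\frac12\|u-x\|^2$, Moreau's decomposition identifies the minimizer as $x-P_C(x)$, where $P_C$ is Euclidean projection. Each proximal step for (1) therefore asks for a projection onto $C$.

Lange, Won & Xu (2019) compute $P_C(x)$ by sweeping through the projections $P_{C_i}$. They obtain linear rates under strong convexity or an error bound, with constants that depend on the sets. We address the question behind their method: measured in projections onto the parts, how expensive is projection onto the sum?

**The model.** An instance consists of a point $x$ and nonempty compact convex sets $C_i$, normalized so that

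$$\|x\|\le1,\qquad \sum_{i=1}^k\max_{a\in C_i}\|a\|\le1. \tag{2}$$

The algorithm knows $x$ and must return a point within $\epsilon$ of $P_C(x)$. A *projection call* specifies $i$ and $y$ and returns $P_{C_i}(y)$. More generally, a *block call* specifies $i$ and a finite convex function and returns some minimizer of that function over $C_i$. All other computation is free, including integration and sampling for explicitly known measures.

**Deterministic algorithms.** The cutting plane method uses $O(kd\log(1/\epsilon))$ projections. It ignores the structure of the sum and spends a whole sweep on each cut. Theorem 2.1 shows that, for $k,d\ge2$ and polynomially small $\epsilon$, no deterministic use of block calls improves on it by more than $O(\log^2(kd))$. The usual adversary hides directions orthogonal to all previous queries, so it runs out of room after $d$ calls. Ours makes the same $d$ dimensions serve for all $k$ summands.

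**Randomized algorithms.** For polytopes with at most $m$ vertices, Theorem 3.1 replaces the factor $kd$ by $d+k\sqrt{d+k}$, up to polylogarithmic terms. For $k\le d$ this saves roughly a factor $\min\{k,\sqrt d\}$, on a class that contains the hard instances of Theorem 2.1. The method chooses its query point so that each cut earns progress proportional to its depth. A deep cut can then pay for the long random search needed to find it.

## 2. Deterministic Minkowski Projection

We first record the standard upper bound.

**Proposition 2.1.** *For $\epsilon\le1/2$, a deterministic algorithm solves every instance with $O(kd\log(1/\epsilon))$ projection calls.*

*Proof.* Consider (1) with $f(u)=\frac12\|u-x\|^2$ on the ball of radius 2, which contains its minimizer. Replace $\sigma_{C_i}(u)$ by $\max_{a\in C_i}\{\langle a,u\rangle-\frac\mu2\|a\|^2\}$ with $\mu=\epsilon^2/2$. This lowers the objective by at most $\epsilon^2/4$. The maximizer is $P_{C_i}(u/\mu)$, so one sweep gives a value and a gradient. The center of gravity method finds an $\epsilon^2/4$-minimizer in $O(d\log(1/\epsilon))$ evaluations (Nemirovski & Yudin, 1983). Strong convexity places that point within $\epsilon$ of $x-P_C(x)$. □

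The lower bound is built from convex functions on $\mathbb R^n$, where $n=d-1$ throughout this section.

### 2.1. Hiding a Chain Among the Summands

Fix $\delta\in(0,1)$. Given a finite list $W$ in the unit ball and a subspace $U$, define operators $\Gamma,H$ on $U$ and a number $D\ge0$ by

$$\Gamma=\delta^{-2}\sum_{w\in W}(P_Uw)(P_Uw)^T,\qquad H=I-(I+\Gamma)^{-1},\qquad D=\log\det(I+\Gamma).$$

Thus $H$ is a ridge leverage operator, and $0\preceq H\prec I$.

**Lemma 2.1.**

*(a) Every $v\in U$ splits as $v=q+b$ with $q,b\in U$, $\|q\|\le\|v\|$, $\|b\|^2\le\langle v,Hv\rangle$, and $|\langle q,w\rangle|\le\delta\|v\|$ for all $w\in W$.*

*(b) Appending a point to $W$ raises $D$ by at most $\log(1+\delta^{-2})$.*

*(c) Let $e\in U$ be a unit vector. Replacing $U$ by $U\cap e^\perp$ lowers $D$ by at least $\langle e,He\rangle$. The new operator $H'$ satisfies $\langle v,H'v\rangle\le\langle v,Hv\rangle+\langle e,He\rangle$ for all unit $v\in U\cap e^\perp$.*

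*Proof.* For (a), take $q=(I+\Gamma)^{-1}v$ and $b=Hv=\Gamma q$. The norm bounds follow from $0\preceq H\preceq I$. Also $\delta^{-2}\langle q,w\rangle^2\le\langle q,\Gamma q\rangle=\langle q,b\rangle\le\|v\|^2$.

Part (b) follows from the determinant formula for a rank-one update.

For (c), put $s=\langle v,Hv\rangle$ and $t=\langle e,He\rangle$. By Cramer's rule the determinant is multiplied by $1-t\le \exp(-t)$. The Schur complement formula and Cauchy–Schwarz give

$$\langle v,H'v\rangle=s+\frac{\langle v,He\rangle^2}{1-t}\le\frac{s}{1-t}.$$

This is at most $s+t$ when $s+t\le1$. Otherwise use $H'\preceq I$. □

**Definition 2.1.** *Given lists $W_1,\dots,W_k$, a subspace is* balanced *if the corresponding operators satisfy $\frac1k\sum_iH_i\preceq\frac1{16}I$.*

Set $J=\lceil\log_2(2/\delta)\rceil$ and $T=\max\{1,\lfloor n/(20J)\rfloor\}$. Consider $T$ rounds, starting from empty lists. In each round an opponent appends a total of at most $\lfloor k/2\rfloor$ points of the unit ball to the lists. We then choose finitely many vectors, called *links*, and assign each to an index. A link $q$ assigned to $i$ receives the threshold

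$$\theta_q=\max\big(\{0\}\cup\{\langle q,w\rangle:w\in W_i\}\big),$$

computed from $W_i$ at that time.

**Lemma 2.2.** *Given a unit vector $p_1$, we can choose the links and extend $p_1$ to an orthonormal family $p_1,\dots,p_T$ so that:*

*(i) the links of each round satisfy $\sum\|q\|\le3$ and $\sum\theta_q\le4\delta$;*

*(ii) the links of round $j<T$ sum to $p_j-p_{j+1}$, and each is orthogonal to $p_1+\dots+p_T$;*

*(iii) the links of round $T$ sum to $p_T$.*

*Proof.* We construct decreasing subspaces $U_j\ni p_j$, with $U_j$ balanced at the start of round $j$. Take $U_1=\mathbb R^n$. After round $j<T$, intersect $U_j$ with the orthogonal complement of $p_j$ and of the links of round $j-1$, if any. While the resulting subspace contains a unit vector $e$ with $\frac1k\sum_i\langle e,H_ie\rangle>\frac1{16}$, intersect it with $e^\perp$. Call the result $U_{j+1}$ and choose a unit vector $p_{j+1}$ in it. We verify below that it is nonzero.

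To find the links of round $j<T$, work in $U=U_j\cap(p_j+p_{j+1})^\perp$. At least $k/2$ lists were untouched during the round. By Lemma 2.1(c), their operators on $U$ sum to at most $(k/8)I$. Hence for each $v\in U$, some untouched index has $\langle v,H_iv\rangle\le\|v\|^2/4$.

Start with $v=p_j-p_{j+1}\in U$. Apply Lemma 2.1(a) to such an index, assign $q$ to it, and repeat with the remainder $b$, whose norm is at most $\|v\|/2$. After $J$ steps the remainder has norm at most $\delta$. Make it the last link and assign it to any index. Summing geometric series proves (i). In round $T$ do the same with $U=U_T$ and $v=p_T$.

A link of round $j<T$ lies in $U_j$, so it is orthogonal to $p_1,\dots,p_{j-1}$. It is orthogonal to $p_j+p_{j+1}$ by construction. It is also orthogonal to $U_{j+2}$, which contains all later $p_l$. This proves (ii).

It remains to count dimensions when $T\ge2$. The average of the numbers $D_i$ starts at zero and stays nonnegative. Its total increase is at most $\frac T2\log(1+\delta^{-2})\le TJ$. Each balancing step lowers it by more than $1/16$, so there are at most $16TJ$ such steps. The other intersections remove at most $T(J+2)$ dimensions. The total is at most $19TJ<n$. □

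### 2.2. Repeating the Construction at Smaller Scales

Our adversary maintains finite convex functions $g_1,\dots,g_k$, all initially $\|w\|^2$. A query *pins* one point $w$ for one index $i$, and may depend on the current functions. Between queries the adversary may increase the functions, provided they remain convex and all pinned values $g_i(w)$ remain unchanged. Fix

$$K=104k^2n^3,\qquad\alpha=\frac1{16K},\qquad\delta=\frac{\alpha}{128n^3},\qquad\rho=\frac{\alpha}{8kn^2}.$$

Then $J=O(\log(kd))$.

**Definition 2.2.** *A* window of height $h$ *is a closed ball, with center $c$ and radius $r$, that contains no pinned point and on which*

$$h\frac{\|w-c\|^2}{r^2}\le g_i(w)-\ell_i(w)\le Kh\frac{\|w-c\|}{r},\qquad i=1,\dots,k,$$

*for some affine functions $\ell_i$ whose sum is constant.*

Initially the unit ball is a window of height 1.

**Lemma 2.3.** *Given a window of height $h$, the adversary can allow $T\lfloor k/2\rfloor$ queries, changing the functions only inside the window, and end with a window of height $h\rho^2/(4k)$ contained in the old one.*

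*Proof.* Rescale so that the window is the unit ball and $h=1$. Divide the queries into $T$ rounds of $\lfloor k/2\rfloor$. Let $W_i$ collect the points pinned for $i$ in the ball, and apply Lemma 2.2. Maintain

$$s_i(w)=\frac{\|w\|^2-2\alpha\langle p_1,w\rangle}{k}+2\alpha\sum_{q\text{ assigned to }i}(\langle q,w\rangle-\theta_q)_+,$$

except that the terms from round $T$ carry a common factor $t\in[0,1]$ chosen below. On the ball, $|s_i|\le(1+2\alpha)/k+6\alpha T\le1$.

From the start of the first round, use on the ball the function

$$g_i^{\rm new}=\max\{g_i^{\rm old},\ \ell_i+\tfrac12+\tfrac14s_i\},$$

and keep $g_i^{\rm old}$ outside. The two functions agree when $\|w\|^2>3/4$, so $g_i^{\rm new}$ is convex. The initial replacement is permitted because the window has no pinned point. Each later term is permitted because it vanishes on $W_i$. For $\|w\|\le4\alpha$ we have $g_i^{\rm old}-\ell_i\le1/4$, and hence

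$$g_i^{\rm new}(w)=\ell_i(w)+\tfrac12+\tfrac14s_i(w). \tag{3}$$

Let $w_t$ minimize the strongly convex function $S_t=\sum_is_i$. It depends continuously on $t$. Since $S_t(0)=0$ and $S_t(w)\ge\|w\|^2-2\alpha\|w\|$, we have $\|w_t\|\le2\alpha$.

At $\bar w=\alpha(p_1+\dots+p_T)/T$, property (ii) gives $S_0(\bar w)=-\alpha^2/T$. Therefore $\|w_0\|\ge\alpha/(2T)$. On the other hand, all links together sum to $p_1$, so $S_1(w)\ge\|w\|^2-8\alpha T\delta$. Therefore $\|w_1\|\le\alpha/(4T)$.

The values of $\|w_t\|$ thus cover an interval of length $\alpha/(4T)>kT\rho$. At most $kT/2$ points have been pinned in the ball. We may choose $t$ so that $\|w_t\|$ differs from each of their norms by more than $\rho$. The closed ball of radius $\rho$ about $w_t$ then contains no pinned point, and (3) holds on it.

Choose $a_i\in\partial s_i(w_t)$ with $\sum_ia_i=0$. The piecewise linear part of $s_i$ is $6\alpha T$-Lipschitz, so for $\|v\|\le\rho$,

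$$\|v\|^2/k\le s_i(w_t+v)-s_i(w_t)-\langle a_i,v\rangle\le13\alpha n\|v\|.$$

Divide by 4 and note that $13\alpha nk/\rho=K$. The new ball is a window of the stated height. □

### 2.3. The Lower Bound

**Theorem 2.1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $k,d\ge2$ and $0<\epsilon\le(kd)^{-c_1}$, and put*

$$N=c_0\,\frac{kd\log(1/\epsilon)}{\log^2(kd)}.$$

*No deterministic algorithm making at most $N$ block calls finds $P_C(x)$ within $\epsilon$ on all instances satisfying (2). This remains true if every $C_i$ is a polytope with at most $N+1$ vertices.*

*Proof.* We apply Lemma 2.3 $M$ times, with $M$ fixed below. The final height is $h=(\rho^2/4k)^M$. Put $R=\sqrt{2k/h}$ and $x=(0,-2k)\in\mathbb R^n\times\mathbb R$. Associate with the current functions the sets

$$C_i=\{(Ra,b):g_i^*(a)\le b\le1\},$$

where $g_i^*$ is the Fenchel conjugate. At all times $g_i\ge\|\cdot\|^2$, with equality outside the open unit ball, and $g_i\le1$ inside it. Hence $\|a\|^2/4-1\le g_i^*(a)\le\|a\|^2/4$. Each $C_i$ is compact and convex and lies in the ball of radius $3R$. It grows when $g_i$ grows.

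*Answering calls.* Answer each block call using the current $C_i$. Optimality of the answer is certified by a vector normal to $C_i$ there. The point $(0,1/2)$ satisfies both defining inequalities strictly. Thus the normal is a nonnegative combination of normals to at most two halfspaces tight at the answer, namely $b\le1$ and

$$\langle a,w\rangle-b\le g_i(w) \tag{4}$$

for a single point $w$. Pin this $w$ for $i$, if it occurs. Both halfspaces contain every later version of $C_i$, so the answer remains correct.

*Distance and optimal value.* Let $w^*$ minimize $\sum_ig_i$, with value $v$. Then $\|w^*\|\le1$ and $0\le v\le k$. Summing (4) at $w^*$ gives

$$\operatorname{dist}(x,C)\ge\frac{2k-v}{\sqrt{1+R^{-2}}}\ge2k-v-h/2.$$

For the reverse bound, choose $a_i\in\partial g_i(w^*)$ summing to zero. Monotonicity gives $\langle2w-a_i,w-w^*\rangle\ge0$ whenever $\|w\|>1$. Taking $w$ in the direction of $a_i$ shows that $\|a_i\|\le2$, so $g_i^*(a_i)\le1$. Therefore $(0,-v)=\sum_i(Ra_i,g_i^*(a_i))$ belongs to $C$, and

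$$2k-v-h/2\le\operatorname{dist}(x,C)\le2k-v. \tag{5}$$

*Two consistent instances.* Using the final window, compare the functions $g_i$ with $g_i'=\max\{g_i,\ell_i+h/2\}$. Convexity gives $g_i-\ell_i\ge h$ outside the window, so the two families agree there and both are consistent with all answers. Their optimal values differ by at least $kh/2\ge h$. By (5), the two projections of $x$ are at least $h/2$ apart.

In either instance, replace $C_i$ by the convex hull of its answers and of the $i$th term in a decomposition of $P_C(x)$. This preserves the answers and the projection. After at most $N$ calls, each set has at most $N+1$ vertices.

*Parameters.* Dividing all points by $3kR$, a number fixed in advance, enforces (2). The projections remain at least $h/(6kR)\ge(kd)^{-O(M+1)}$ apart. For large $c_1$, this exceeds $2\epsilon$ with some $M=\Omega(\log(1/\epsilon)/\log(kd))$. The adversary withstands $MT\lfloor k/2\rfloor$ calls, which is at least $N$ for small $c_0$. An algorithm limited to $N$ calls returns the same point on both instances and fails on one of them. □

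## 3. A Randomized Method for Polytopes

Suppose now that each $C_i$ is a polytope with at most $m$ vertices, where $m$ is known, and that the sets satisfy (2). We treat problem (1) on $\|u\|\le2$, for any known continuous convex $f$ with values in $[0,5]$ on that ball. This includes projection.

Write $n=d+k$ and $y=(u,s)\in\mathbb R^n$. Put

$$\phi(y)=f(u)+\sum_is_i,\qquad Q_0=\{\|u\|\le2\}\times[-2,6]^k.$$

Each vertex $a$ of $C_i$ defines a *constraint* $e(y)=s_i-\langle a,u\rangle\ge0$ of index $i$. Let $Q_*$ be the part of $Q_0$ satisfying all constraints. The optimal value of our problem is $\phi^*=\min_{Q_*}\phi$. Note that $\operatorname{vol}Q_*\ge2^{-k}\operatorname{vol}Q_0$ and that $\phi$ varies by at most $13k$ on $Q_0$.

**Lemma 3.1.** *For any $y$, $i$ and $\eta>0$, one randomized projection call either returns a constraint of index $i$ violated at $y$, or certifies that all constraints of index $i$ satisfy $e(y)\ge-\eta$. The failure probability can be made arbitrarily small.*

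*Proof.* Draw $u'$ uniformly within distance $\eta/2$ of $u$. Choose $R$ so large that, with the desired probability, $|\langle a-a',u'\rangle|\ge\|a-a'\|/R$ for all distinct vertices $a,a'$. Such an $R$ depends only on $d,m,\eta$ and that probability.

The vertex $a$ maximizing $\langle a,u'\rangle$ then satisfies $\langle Ru'-a,a'-a\rangle\le0$ for every vertex $a'$, because $\|a\|\le1$. Thus $P_{C_i}(Ru')=a$. Since $\langle a,u\rangle\ge\sigma_{C_i}(u)-\eta$, it suffices to evaluate the constraint of $a$. □

We call this operation *testing* $i$ at $y$. We also need three standard facts. A real log-concave variable $\xi$ of mean 0 and variance 1 has density at most 1, and

$$\Pr(\xi\le0)\ge \exp(-1),\qquad\Pr(|\xi|>t)\le \exp(1-t) \tag{6}$$

(Lovász & Vempala, 2007, Section 5). In particular, $\Pr(\xi\le-1/10)\ge1/4$.

For a finite measure $\mu$, let $\Lambda_\mu(\lambda)=\log\int \exp\langle\lambda,y\rangle\,d\mu$. The Gibbs variational inequality says that a probability measure $\pi$ with mean $y$ satisfies

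$$\langle\lambda,y\rangle\le\Lambda_\mu(\lambda)+\mathrm{KL}(\pi\|\mu). \tag{7}$$

Equality holds for the *tilt* $d\pi\propto \exp\langle\lambda,\cdot\rangle\,d\mu$. The divergence is nonnegative when $\mu$ has mass at most 1.

Finally, let $X$ have law $\nu$ with density $\exp(-U)$, where $U$ is convex. Convexity and the scaling rule for entropy give, for $0<\theta<1$,

$$\mathrm{KL}\big(\operatorname{law}((1-\theta)X+\theta y)\,\|\,\nu\big)\le\theta\,[U(y)-\mathbb E_\nu U]-n\log(1-\theta). \tag{8}$$

Dividing by $\theta$ and letting $\theta\to0$ yields

$$U(\mathbb EX)\le\mathbb E_\nu U\le U(y)+n\quad\text{for all }y. \tag{9}$$

### 3.1. A Common Centroid for All Scales

Let $\bar V$ be the least power of two that is at least $\sqrt n$, and let $\mathcal V=\{2,4,\dots,\bar V\}$. For a sufficiently large absolute constant $c_2$, set

$$M=\lceil4\log(13k/\epsilon)\rceil,\qquad L=\lceil c_2\log(kmnM)\rceil,\qquad A=1600L,$$

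$$B=A(L+1),\qquad\beta=\frac1{48B},\qquad D=\frac{L^2}\beta,\qquad T=\frac{\bar VL}\beta.$$

In particular $|\mathcal V|+1\le L$, $\log k\le L$, and $km\exp(1-L)\le1$.

The algorithm runs in $M$ phases. It maintains a body $Q$ with $Q_*\subseteq Q\subseteq Q_0$, obtained by imposing the constraints found so far. Each phase also has a fixed gap $G$, a fixed anchor $z\in Q_*$, and a fixed finite list of log-concave probability measures $\nu_t$. Write $Q^G=\{y\in Q:\phi(y)\le\phi^*+G\}$, and let $\operatorname{sd}_\nu$ denote standard deviation under $\nu$. The invariants are:

- **(I1)** $\phi(z)\le\min_Q\phi+G$.
- **(I2)** Every constraint $e$, found or not, satisfies $e(z)>0$ and $\operatorname{sd}_{\nu_t}(e)\le A\,e(z)$ for at least half of the indices $t$.
- **(I3)** Each $\nu_t$ has compact support containing $Q$, and its density $\exp(-U_t)$ satisfies $U_t(y)-\mathbb E_{\nu_t}U_t\le9n$ on $Q^G$.

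They persist when $Q$ shrinks. They hold initially with $Q=Q_0$, $G=13k$, $z$ the center of $Q_0$, and a list containing only the uniform measure on $Q_0$. There $e(z)=2$ for every $e$.

We attach weighted measures $\mu_j$ to this state. Put $\tau=4n/G$. The measure $\mu_0$ has density $\exp(-\tau(\phi-\phi^*))$ on $Q$ and weight $w_0=1$. Denote its mass by $Z(Q,\tau)$. The unknown $\phi^*$ affects only its normalization.

There is one further measure for each pair $j=(t,V)$ with $V\in\mathcal V$. Dilate $\nu_t$ by the factor $V$ about its mean. Then, for each constraint $e$ imposed during the current phase, multiply the density by

$$\exp\left[-\left(\frac{-e(y)}{V\operatorname{sd}_{\nu_t}(e)}-L\right)_+\right]. \tag{10}$$

The resulting $\mu_j$ is log-concave with mass at most 1. Its weight is $w_j=V/(12LT_0)$, where $T_0$ is the length of the list.

**Definition 3.1.** *The* potential *of the state is*

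$$\Phi=-\min\Big\{\sum_jw_j\Lambda_{\mu_j}(\lambda_j):\ \sum_jw_j\lambda_j=0\Big\}. \tag{11}$$

All supports contain $Q$, which has interior points. The objective in (11) is therefore coercive on the feasible subspace, and the minimum is attained. At a minimizer the gradients $\nabla\Lambda_{\mu_j}(\lambda_j)$ coincide, so all the tilted measures have the same mean. We call it the *common centroid* $c$, and we write $\nu$ for the tilt of $\mu_0$.

**Lemma 3.2.** *Under (I1) and (I3):*

*(a) $-\log Z(Q,\tau)\le\Phi\le-\log Z(Q,\tau)+n$;*

*(b) $\phi(c)\le\min_Q\phi+G/2$;*

*(c) $\nu$ satisfies the requirements of (I3).*

*Proof.* Fix $y\in Q^G$. For $j=(t,V)$, let $\pi_j$ be the law of $y+(V-1)(X-\mathbb EX)$ with $X\sim\nu_t$. It has mean $y$ and is the dilated law of $(1-1/V)X+y/V$. By (8) and (I3), its divergence from the dilated $\nu_t$ is at most $11n/V$.

Since $y$ satisfies the imposed constraints, (6) shows that each factor (10) adds at most $\exp(1-L)$ to this divergence. Together they add at most $1\le n/V$. Hence

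$$\sum_{j\ne0}w_j\mathrm{KL}(\pi_j\|\mu_j)\le n. \tag{12}$$

The lower bound in (a) follows by setting all $\lambda_j=0$. For the upper bound, let $\pi_0$ be $\mu_0$ normalized and let $y$ be its mean. By (9), $\phi(y)\le\min_Q\phi+n/\tau$, so $y\in Q^G$. Sum (7) with weights $w_j$ and use (12).

For $j\ne0$, the equality case of (7) gives $\langle\lambda_j,c\rangle\ge\Lambda_{\mu_j}(\lambda_j)$. Thus for every $y\in Q^G$,

$$\langle\lambda_0,c-y\rangle=\sum_{j\ne0}w_j\langle\lambda_j,y-c\rangle\le\sum_{j\ne0}w_j\mathrm{KL}(\pi_j\|\mu_j)\le n. \tag{13}$$

The density of $\nu$ is $\exp(-U)$ with $U=\tau\phi-\langle\lambda_0,\cdot\rangle+\text{const}$ on $Q$. Apply (9) and (13) with $y$ minimizing $\phi$ on $Q$. This gives $\tau(\phi(c)-\phi(y))\le2n$, which is (b).

Finally, (I1) implies $\phi(c)\ge\phi^*-G$. Hence for $y\in Q^G$,

$$U(y)-\mathbb E_\nu U\le U(y)-U(c)\le2\tau G+n=9n.$$

This proves (c). □

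### 3.2. The Algorithm

At each step, draw independent $X_1,\dots,X_{4L}\sim\nu$ and form the following points of $Q$:

$$\text{probes }\ c+\frac{X_l-c}{10L},\qquad\qquad\text{level points }\ \frac{BVz+c}{BV+1}\quad(V\in\mathcal V).$$

To *inspect* $i$ is to test it at all these points, which costs at most $5L$ calls. The *rank* $r_i$ is the largest $V$ whose level point returns a constraint. If there is none, then $r_i=1$ when a probe returns a constraint, and $r_i=0$ otherwise. For $r_i>0$, the *cut of $i$* is a returned constraint that determines its rank.

We draw the perturbations of Lemma 3.1 once per step, so all ranks are fixed before any inspection. We make their total failure probability at most $\exp(-L)$ per step. The tolerance is chosen to satisfy

$$\eta\le\min\{\operatorname{sd}_\nu(e)/(200L),\ e(z)/3\}\quad\text{for every }e.$$

This requires no knowledge of the constraints. Their gradients have norm at least 1, the covariance of $\nu$ is known and nonsingular, and (15) below gives $e(z)\ge2(3/8)^M$.

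---

**Algorithm 1** Common centroid method

**Initialize** $Q,G,z$ and the list as in Section 3.1.

**Repeat** $M$ times:

1. Set $\omega_1=\dots=\omega_k=1$.
2. Until $T$ pairs have been recorded, perform the following step.
   - Compute $c$ and $\nu$, and draw the test points. Put $p_i=\omega_i/\sum_l\omega_l$.
   - For $j=1,\dots,D\bar V$, draw $i\sim p$ and inspect it. If $r_i\ge j/D$, impose its cut and end the step.
   - Inspect all indices. If some $r_i=\bar V$, impose its cut and end the step.
   - If $\sum_ip_ir_i>\beta$, stop with failure. Otherwise record $(c,\nu)$ and multiply each $\omega_i$ by $1+r_i/\bar V$.
3. Let $\bar c$ be the average of the recorded centroids. Replace $z$ by $(z+\bar c)/2$, $G$ by $3G/4$, and the list by the recorded measures.

**Output** the $u$-component of $z$.

---

### 3.3. Convergence and Cost

Call a step *regular* if its tests are correct, it does not stop with failure, and every constraint satisfies

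$$\max_l|e(X_l)-e(c)|\le L\operatorname{sd}_\nu(e),\qquad\min_l\,[e(X_l)-e(c)]\le-\operatorname{sd}_\nu(e)/10. \tag{14}$$

**Lemma 3.3.** *With probability at least $9/10$, all steps are regular.*

*Proof.* Condition on the past. By (6), condition (14) fails with probability at most $km[4L\exp(1-L)+(3/4)^{4L}]$.

If $\sum_ip_ir_i>\beta$, then some positive rank $V$ has $p$-probability at least $\beta/(LV)$. The first $DV$ draws miss it with probability at most $\exp(-D\beta/L)=\exp(-L)$, and drawing it ends the step. So each step is irregular with probability $O(kmL\exp(-L))$.

Test points lie in $Q$, so no constraint is imposed twice. There are therefore at most $km+TM$ steps. A union bound completes the proof when $c_2$ is large. □

We assume regularity from now on. The next lemma is the reason for using all scales at once.

**Lemma 3.4.** *Under (I2), imposing a cut of rank $r$ increases $\Phi$ by at least $r/(96L)$.*

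*Proof.* A cut multiplies each $\mu_j$ by a factor at most 1. The old multipliers remain feasible in (11). So $\Phi$ increases by at least $\sum_jw_j(-\log\kappa_j)$, where $\kappa_j$ is the mean of the factor under the old tilt of $\mu_j$.

If $r=1$, a probe violates $e$, and (14) gives $e(c)<\operatorname{sd}_\nu(e)/10$. The cut removes at least a quarter of $\nu$, so $-\log\kappa_0\ge1/4$.

If $r=V\ge2$, then $-e(c)>BV\,e(z)$. By (I2), at least half of the indices $t$ satisfy $-e(c)\ge(L+1)V\operatorname{sd}_{\nu_t}(e)$. For these, the factor (10) is at most $\exp(-1)$ on the halfspace $e(y)\le e(c)$. The tilt of $\mu_{(t,V)}$ is log-concave with mean $c$, so it gives this halfspace probability at least $\exp(-1)$. Thus $-\log\kappa_{(t,V)}\ge1/4$. These measures have total weight at least $V/(24L)$. □

**Lemma 3.5.** *Each phase preserves (I1)–(I3).*

*Proof.* Let $(c_t,\nu_t')$ be the recorded pairs, $r_{it}$ their ranks, and $z'$ the new anchor. Lemma 3.2(b) and convexity give (I1) with gap $3G/4$. Lemma 3.2(c) gives (I3).

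For (I2), each record multiplies $\sum_i\omega_i$ by at most $1+\beta/\bar V$. Since $1+s\ge \exp(s/2)$ on $[0,1]$, every $i$ satisfies

$$\sum_tr_{it}\le2\bar V\log k+2T\beta\le4T\beta.$$

Fix a constraint $e$ of index $i$. If $r_{it}=0$, then (14) and the choice of $\eta$ give $e(c_t)\ge\operatorname{sd}_{\nu'_t}(e)/(200L)$. If $r_{it}>0$, then $r_{it}<\bar V$ and the test at level $2r_{it}$ returned nothing. In both cases $e(c_t)\ge-3Br_{it}\,e(z)$.

The negative parts of $e(c_t)$ therefore average at most $12B\beta\,e(z)=e(z)/4$. Hence

$$e(z')\ge\frac38e(z)+\frac1{2T}\sum_te(c_t)_+. \tag{15}$$

In particular $z'\in Q_*$. By Markov's inequality, $e(c_t)\le8e(z')$ for at least three quarters of the indices $t$. Also $r_{it}=0$ for at least three quarters of them. For at least half, both statements hold, and then $\operatorname{sd}_{\nu'_t}(e)\le1600L\,e(z')=A\,e(z')$. □

**Theorem 3.1.** *Let $C_1,\dots,C_k\subset\mathbb R^d$ be polytopes satisfying (2), each with at most $m$ vertices, and let $0<\epsilon\le1/2$. Let $f$ be known, continuous and convex with values in $[0,5]$ on $\|u\|\le2$. With probability at least $9/10$, Algorithm 1 returns an $\epsilon$-minimizer of (1) on that ball using*

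$$O\Big(\big(d+k\sqrt{d+k}\big)\,\log(k/\epsilon)\,L^8\Big),\qquad L=O\big(\log(kmd\log(8/\epsilon))\big),$$

*projection calls. The same bound holds for finding $P_C(x)$ within $\epsilon$ when $\|x\|\le1$.*

*Proof.* Assume the event of Lemma 3.3. The final gap is $G_M=13k(3/4)^M\le\epsilon$, so (I1) and feasibility of $z$ prove correctness.

Let $Q_l,G_l,\tau_l$ denote the values after $l$ phases, and put $Z_l=Z(Q_l,\tau_l)$. By Lemma 3.2(a), the increase of $\Phi$ during phase $l+1$ is at most $\log Z_l-\log Z(Q_{l+1},\tau_l)+n$. On $Q_{l+1}$ we have $\phi-\phi^*\ge-G_{l+1}$, so

$$\log Z_{l+1}\le\log Z(Q_{l+1},\tau_l)+(\tau_{l+1}-\tau_l)G_{l+1}=\log Z(Q_{l+1},\tau_l)+n.$$

The increases over all phases thus total at most $\log(Z_0/Z_M)+2nM$.

We have $Z_0\le \exp(4n)\operatorname{vol}Q_0$. Contracting $Q_*$ toward a minimizer by the factor $(3/4)^M$ gives

$$Z_M\ge \exp(-4n)(3/4)^{nM}2^{-k}\operatorname{vol}Q_0.$$

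So the total increase is $O(nM)$. By Lemma 3.4, the ranks of all imposed cuts sum to $O(nML)$.

A step that ends during sampling with a cut of rank $r$ uses at most $Dr$ inspections. Since $D=O(L^4)$, such steps use $O(nML^5)$ inspections in total.

Every other step imposes a cut of rank $\bar V$ or records a pair. There are $O(nML/\bar V+TM)=O(\sqrt nML^3)$ of them, and each uses at most $D\bar V+k$ inspections. Multiplying by $5L$ calls per inspection gives $O((n+k\sqrt n)ML^8)$ calls.

For projection, take $f(u)=\frac12\|u-x\|^2$, run the algorithm with accuracy $\epsilon^2/2$, and return $x-u$. □

## 4. Alternative Algorithms and Earlier Bounds

The resisting oracle and the bound $\Theta(d\log(1/\epsilon))$ for one convex function are due to Nemirovski & Yudin (1983). Woodworth & Srebro (2016) obtain tight dimension-free bounds for sums with proximal oracles by dividing a chain among the summands, a device that we borrow. Their deterministic construction needs a dimension that grows with the total number of calls. Carmon et al. (2021) also hide the links of a chain among many functions. We know of no earlier lower bound of order nearly $kd\log(1/\epsilon)$ for projection or proximal oracles in dimension $d$. Our balanced subspaces play a role similar to the isotropic position of Forster (2002), and the log-determinant accounting is a standard potential argument.

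The closest algorithm is that of Dong et al. (2022), who combine inner and outer approximations of each summand. When summand $i$ involves $d_i$ coordinates, they use a number of subgradient calls nearly linear in $\sum_id_i$. They note that this gives no gain over cutting planes when all $d_i=d$. Theorem 2.1 rules out more than a polylogarithmic deterministic gain in that case, while Theorem 3.1 obtains a randomized gain for polytopes. Jambulapati et al. (2023) sparsify sums of norms, with size polynomial in $1/\epsilon$. Lee & Sidford (2014) solve linear programs in about the square root of the rank iterations, but need the constraints explicitly.

Section 3 uses several known tools: the centroid inequality of Grünbaum (1960), exponential tilts as in the entropic barrier (Bubeck & Eldan, 2019), and reweighting of constraints (Clarkson, 1995). Its new ingredient is the common centroid of dilated measures, which yields Lemma 3.4.

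## 5. Applications

### 5.1. Uniform Rates for Splitting Methods

Theorem 2.1 applies to block descent with any viscosity, ADMM, and three-operator splitting. It also allows acceleration, variable metrics, and any deterministic adaptive order of the blocks.

**Corollary 5.1.** *Fix $k,d\ge2$. Suppose a deterministic method has error at most $a\,q^s$ after $ks$ block calls on every instance satisfying (2), where $a$ and $q\in(0,1)$ depend only on $k$ and $d$. Then $\log(1/q)=O(\log^2(kd)/d)$.*

*Proof.* The method reaches error $\epsilon$ in $k\lceil\log(a/\epsilon)/\log(1/q)\rceil$ calls. Apply Theorem 2.1 and let $\epsilon\to0$. □

Faster linear rates, such as those observed by Lange et al. (2019), must therefore come from properties of the particular sets.

### 5.2. Polyhedral Penalties

Theorem 3.1 treats (1) directly, with no outer proximal gradient loop. It covers any penalties that are maxima of at most $m$ linear forms, after scaling. For example, in the $\ell_{1,\infty}$ overlapping group lasso each $C_i$ is an $\ell_1$ ball with at most $2d$ vertices. The bound does not depend on the pattern of overlap or on an error bound constant.

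## 6. Discussion

At high accuracy, the deterministic cost of Minkowski projection is $kd\log(1/\epsilon)$ up to a factor $\log^2(kd)$. On polytopes with polynomially many vertices and $k\le\sqrt d$, randomization removes the factor $k$ up to polylogarithmic terms.

Several questions are left open. We have not closed the logarithmic gap in Theorem 2.1, nor shown that Theorem 3.1 is optimal among randomized algorithms. Theorem 3.1 does not cover general convex sets, because (14) takes a union bound over the vertices. Finally, Algorithm 1 assumes exact integration and sampling, and we make no claim about its running time.
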